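\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{hyperref}

\newcommand{\ave}[1]{\left\langle#1\right\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\tr}[1]{{\rm Tr}\left[#1\right]}
\newcommand{\cS}{{\cal S}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cX}{{\cal X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\ii}{{\rm i}}
\newcommand{\Rad}{{\rm Rad}}
\newcommand{\fat}{{\rm fat}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Learning arbitrary states of a quantum photonic processor with nearly linear sample complexity}
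\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many measurement outcomes are needed to predict the statistics of an unknown continuous-variable (CV) state on $n$ modes. The state is tested by random Gaussian channels followed by Gaussian measurements, photodetection, or any other measurement operator of energy at most $E$. Known bounds for this task are quadratic in $n$ and restricted to Gaussian states and bounded combinations of them, or else they limit the energy of the state. We prove that, for the class of \emph{all} states, the sample complexity scales as $n\log(E+2)$ up to logarithmic factors, and we give matching lower bounds. No assumption is made on the energy or non-Gaussianity of the state, nor on the squeezing, gain or noise of the channels. The proof constructs a quantum channel that compresses CV states while approximately preserving a given list of measurements, and applies it at every scale of a non-commutative chaining argument.
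\end{abstract}

\tableofcontents

\section{Introduction}
Photonic processors now operate on a hundred modes or more~\cite{Zhong2020,Madsen2022}, and proposals for fault-tolerant versions rely on strongly non-Gaussian resources such as cat and Gottesman-Kitaev-Preskill (GKP) states~\cite{Bourassa2021}. A full description of the continuous-variable (CV) state inside such a device is out of reach. Even under an energy constraint, tomography takes a number of copies exponential in the number of modes $n$~\cite{Mele2024}.

Statistical learning theory sets a more modest goal: find a hypothesis state that predicts the outcomes of most measurements drawn from some distribution, and count the training outcomes that this requires. This number is the sample complexity (SC). Aaronson~\cite{Aaronson2007} proved that on $n$ qubits the SC is linear in $n$, with no assumption on the state. The same scaling can be derived from the non-commutative Khintchine inequality~\cite{Cheng2015}. Both arguments pay the logarithm of the Hilbert-space dimension, which is infinite already for one mode. It is natural to ask whether arbitrary CV states can nevertheless be learned with linear SC from the measurements available in quantum optics.

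The closest earlier work is that of Rosati~\cite{Rosati2024}, whose setting we adopt. By counting the parameters of the hypothesis state, he showed that Gaussian states are learnable with SC $O(n^2\log n)$ from Gaussian circuits, and $O(n^2\log(nK))$ from Gaussian circuits with photodetection up to a cutoff $K$. For generalized Gaussian (GG) states, whose Wigner function is a complex combination of Gaussians, he obtained $O(n^2B^2)$, where $B$ grows with the non-Gaussianity. He left open the case of GG states under photodetection, the learnability of more general states, and lower bounds.

Other results either constrain the state or address a different task. Arunachalam, Quek and Smolin~\cite{Arunachalam2021} control the complexity of a class of states through its Holevo information. This gives a bound linear in $n$ at fixed energy per mode, which diverges when the energy constraint is lifted. CV classical shadows~\cite{Becker2022,Gandhari2022} also rely on energy truncations. For Gaussian states, the energy dependence of tomography was first made very mild~\cite{Bittel2025} and then removed~\cite{Chen2026}, and the optimal cost is $\Theta(n^2)$ copies. Agnostic tomography~\cite{Arulandu2026} accepts arbitrary inputs, but competes only with their best Gaussian approximation. To our knowledge, no finite SC bound was available for the class of all states under the circuits of Ref.~\cite{Rosati2024}.

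In this article we show that all $n$-mode states can be learned from Gaussian circuits with SC nearly linear in $n$. If the final measurement operator is non-Gaussian and has energy $E$, the only further cost is essentially a factor $\log(E+2)$, and both factors are necessary. Here $E$ is a property of the detector alone. It places no limit on the states that matter, because the channel in front of the detector can displace, squeeze, attenuate or discard modes at will. Even for Gaussian states and Gaussian circuits our bound saves a factor of $n$, so that prediction is almost quadratically cheaper than tomography.

Since there are no parameters to count, the proof works with the measurements. Given $T$ of them, we build a channel whose outputs carry about $n/\alpha$ qubits of information, and which disturbs the measurements by $O(\alpha)$ in mean square. Compression relative to a set of measurements has been studied in finite dimensions~\cite{Stark2014,Bluhm2017}. Our construction is different and adapts three devices from classical algorithms: random pivoting~\cite{Ailon2008}, exponentially distributed radii~\cite{Linial1993,Miller2013} and barycentric spanners~\cite{Awerbuch2008}. We then combine all scales $\alpha$ as in Dudley's chaining~\cite{Dudley1967}. Completely positive approximations take the place of nets, in the spirit of Voiculescu's approximation entropy~\cite{Voiculescu1995}.

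The rest of the article is organized as follows. Sec.~\ref{sec:setting} defines the learning tasks (\ref{sec:tasks}) and the circuit classes (\ref{sec:cv}), and states the results (\ref{sec:summary}). Sec.~\ref{sec:methods} contains the proofs: we collect the statistical tools (\ref{sec:tools}), bound the Rademacher complexity of CV circuits (\ref{sec:rad}) and deduce upper and lower SC bounds (\ref{sec:sc}). Sec.~\ref{sec:gg} treats GG circuits, and Sec.~\ref{sec:conclusions} lists open problems.

\section{Problem setting and results summary}\label{sec:setting}

\subsection{Learning quantum states from measurement outcomes}\label{sec:tasks}
A test is a pair $x=(\Phi,M)$ of a channel and a measurement operator $0\le M\le\1$. On a state $\rho$ it returns a bit $b$, equal to $1$ with probability
\begin{equation}
f_\rho(x):=\tr{M\,\Phi(\rho)}.
\end{equation}
Fix a class $\cS$ of tests and a class $\cC$ of hypothesis states. The learner receives $T$ independent samples $(x_t,b_t)$, where $x_t$ is drawn from an unknown distribution $Q$ on $\cS$, and $b_t$ is the outcome of $x_t$ on one copy of an unknown state $\rho$. We do not assume $\rho\in\cC$.\footnote{The functions $f_\sigma$ are assumed measurable. Since the set of states is separable in trace norm, suprema over hypotheses can be taken over countable sets.} The first task is the one of Ref.~\cite{Rosati2024}.

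\begin{definition}[State learnability]\label{def:learn}
The SC of state learning with parameters $\epsilon,\gamma,\delta$ is the least $T_0$ such that the following holds for all $T\ge T_0$, all $\rho$ and $Q$, and all $\eta>0$. With probability at least $1-\delta$, every $\sigma\in\cC$ with $|f_\sigma(x_t)-b_t|<\eta$ for $t=1,\dots,T$ satisfies
\begin{equation}
\Pr_{x\sim Q}\big(|f_\sigma(x)-f_\rho(x)|<\eta+\gamma\big)\ge1-\epsilon .
\end{equation}
\end{definition}

When the outcomes are very noisy, no hypothesis is close to every observed bit, and this guarantee says little. We therefore also consider the prediction task of Refs.~\cite{Kearns1994,Aaronson2007}, which has no such premise.

\begin{definition}[Prediction]\label{def:pred}
Let ${\rm err}(\sigma):=\E_{x,b}|f_\sigma(x)-b|$. The SC of prediction with parameters $\epsilon,\delta$ is the least $T$ for which some learner outputs $\sigma\in\cC$ with ${\rm err}(\sigma)\le\inf_{\cC}{\rm err}+\epsilon$ with probability at least $1-\delta$, for all $\rho$ and $Q$.
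\end{definition}

\subsection{Continuous-variable quantum information}\label{sec:cv}
A system of $N$ modes has quadratures $\xi=(\xi_1,\dots,\xi_{2N})^T$ with $[\xi_i,\xi_j]=\ii\Omega_{ij}$, where $\Omega$ is the standard symplectic matrix. The Weyl operators $W(v):=e^{\ii v^T\xi}$ satisfy
\begin{equation}\label{eq:weyl}
W(u)W(v)=e^{-\frac{\ii}{2}u^T\Omega v}\,W(u+v),\qquad W(v)^\dagger\,\xi\,W(v)=\xi-\Omega v .
\end{equation}
We will use two standard identities~\cite{Holevo1982}. For a positive trace-class operator $\tau$ and a function $g\in L^1\cap L^2(\R^{2N})$,
\begin{equation}\label{eq:plancherel}
\int dv\,W(v)\tau W(v)^\dagger=(2\pi)^N\tr{\tau}\1,\qquad
\norm{\int dv\,g(v)W(v)}_2^2=(2\pi)^N\int dv\,|g(v)|^2 .
\end{equation}
Here and below $\norm{\cdot}$, $\norm{\cdot}_1$ and $\norm{\cdot}_2$ are the operator, trace and Hilbert-Schmidt norms, $|v|$ is the Euclidean norm, and $\log$ is in base $2$.

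Let $\hat n$ be the total photon number of $n$ modes. We define the \emph{energy} of a measurement operator $M$ as $\norm{\hat n^{1/2}M}^2$, and consider the class
\begin{equation}\label{eq:class}
\cS(n,E):=\left\{(\Phi,M):\ \Phi\text{ Gaussian channel on $n$ modes},\ 0\le M\le\1,\ \norm{\hat n^{1/2}M}^2\le E\right\}.
\end{equation}
It contains the following families.

\subsubsection{Gaussian circuits}
A Gaussian measurement operator is a multiple of a Gaussian state with norm at most one. By Williamson's theorem it equals $c\,G(\bigotimes_i\theta_i^{\hat n_i})G^\dagger$, with $G$ a Gaussian unitary and $c,\theta_i\in[0,1]$. Measuring $\theta^{\hat n_i}$ is the same as applying a pure-loss channel of transmissivity $1-\theta$ and projecting on the vacuum. Absorbing $G$ and the losses into $\Phi$, we can write every Gaussian test as $(\Phi,c\proj0)$. The Gaussian class is thus $\cS_{\rm g}=\cS(n,0)$.

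\subsubsection{Photodetection}
Photon counting with cutoff $K$, followed by classical post-processing, gives $M=\sum_{\bf k}q_{\bf k}\proj{{\bf k}}$ with ${\bf k}\in\{0,\dots,K\}^n$ and $0\le q_{\bf k}\le1$. With an arbitrary Gaussian channel in front, these tests form a class $\cS_{\rm gp}\subseteq\cS(n,nK)$. It is larger than the corresponding class of Ref.~\cite{Rosati2024}, where $\sum_{\bf k}q_{\bf k}\le1$ is required.

\subsubsection{Generalized Gaussian circuits}
The energy of $M=\proj\psi$ is the mean photon number of $\ket\psi$. Hence $\cS(n,E)$ contains every test in which a Gaussian channel is followed by a projection on a cat, GKP or other GG state~\cite{Bourassa2021} with at most $E$ photons on average. The state $\ket\psi$ may vary from test to test. We call this class $\cS_{\rm gg}$, and add non-Gaussian channels to it in Sec.~\ref{sec:gg}.

\subsection{Results summary}\label{sec:summary}
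All our bounds are expressed through the quantity
\begin{equation}
d:=n\log(E+2).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\cS\subseteq\cS(n,E)$, let $\cC$ be any class of $n$-mode states, possibly all of them, and let $\epsilon,\gamma,\delta\in(0,\frac12]$. The SC of state learning is
\begin{equation}\label{eq:mainlearn}
O\left(\frac1{\gamma\epsilon}\left(\frac d{\gamma^2}\log^6\frac d{\gamma\epsilon}+\log\frac1\delta\right)\right),
\end{equation}
and the SC of prediction is
\begin{equation}\label{eq:mainpred}
O\left(\frac1{\epsilon^2}\left(d\log^4\frac d\epsilon+\log\frac1\delta\right)\right).
\end{equation}
With the number of samples in \eqref{eq:mainpred}, least-squares fitting also returns, with probability at least $1-\delta$, a state $\sigma\in\cC$ for which $\E_x(f_\sigma(x)-f_\rho(x))^2$ is within $\epsilon$ of its infimum over $\cC$. All implied constants are absolute.
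\end{theorem}

The dependence on $n$, $E$ and $\epsilon$ is optimal up to powers of $\log(d/\epsilon)$.

\begin{theorem}\label{thm:lower}
Let $\epsilon\le\frac1{16}$, $\gamma\le\frac12$ and $\delta<\frac18$. For $\cS=\cS(n,E)$ and $\cC$ the class of all states, the SC is $\Omega(d/\epsilon)$ for state learning and $\Omega(d/\epsilon^2)$ for prediction. The same bounds hold for $\cS_{\rm gp}$ with $d=n\log(K+2)$. For $\cS_{\rm g}$ they hold with $d=n$, even if $\rho$ and the hypotheses are Gaussian.
\end{theorem}

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
&\multicolumn{2}{c|}{Ref.~\cite{Rosati2024}, state learning}&\multicolumn{2}{c|}{This work, all states}\\
\cline{2-5}
Tests&Gaussian states&GG states&state learning&prediction\\
\hline
$\cS_{\rm g}$&$O(n^2\epsilon^{-2}\log n)$&$O(n^2\epsilon^{-4}B^2)$&$\tilde\Theta(n\epsilon^{-1})$&$\tilde\Theta(n\epsilon^{-2})$\\
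$\cS_{\rm gp}$&$O(n^2\epsilon^{-2}\log(nK))$&open&$\tilde\Theta(n\epsilon^{-1}\log K)$&$\tilde\Theta(n\epsilon^{-2}\log K)$\\
$\cS_{\rm gg}$&$O(n^2\epsilon^{-4}B^2)$&$O(n^2\epsilon^{-4}B^2)$&$\tilde O(n\epsilon^{-1}\log E)$&$\tilde O(n\epsilon^{-2}\log E)$\\
\hline
\end{tabular}
\caption{SC at fixed $\gamma,\delta$, for $K,E\ge2$. A tilde hides powers of $\log(d/\epsilon)$. The two works constrain GG tests differently; see Sec.~\ref{sec:gg}.}\label{tab:sc}
\end{table}

Table~\ref{tab:sc} compares these results with Theorem~1 of Ref.~\cite{Rosati2024}. The main gains are the linear dependence on $n$ and the removal of all conditions on the states. For Gaussian hypotheses, the rate $\epsilon^{-1}$ could already be extracted from the tools of that work. Parameter counting also remains preferable for those hypotheses when $\gamma\ll n^{-1/2}$.

\section{Sample complexity of arbitrary CV states}\label{sec:methods}

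\subsection{Bounding the SC through Rademacher averages}\label{sec:tools}
We use two measures of the size of a function class.

\begin{definition}[Rademacher complexity and fat-shattering dimension]
Let $\cF\subseteq[0,1]^\cX$, and let $r$ be uniform on $\{\pm1\}^T$. Then
\begin{equation}
\Rad_T(\cF):=\sup_{x_1,\dots,x_T}\E_r\sup_{f\in\cF}\frac1T\sum_{t=1}^Tr_tf(x_t).
\end{equation}
The dimension $\fat_\cF(\gamma)$ is the largest $T$ for which there are points $x_t$ and thresholds $\theta_t$ such that every $r\in\{\pm1\}^T$ admits an $f\in\cF$ with $r_t(f(x_t)-\theta_t)\ge\gamma$ for all $t$.
\end{definition}

The thresholds average to zero against random signs, so
\begin{equation}\label{eq:fatrad}
\fat_\cF(\gamma)\ge T\quad\Longrightarrow\quad\Rad_T(\cF)\ge\gamma .
\end{equation}
Two classical results turn these quantities into SC bounds. The first combines the Rademacher generalization bound with the contraction inequality.

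\begin{theorem}[Uniform convergence~\cite{Bartlett2002,Mohri2018}]\label{thm:uc}
Let $\cF\subseteq[0,1]^\cX$, and let $\ell:[0,1]\times\{0,1\}\to[0,1]$ be $2$-Lipschitz in its first argument. For $T$ independent samples from any distribution on $\cX\times\{0,1\}$, with probability at least $1-\delta$,
\begin{equation}
\sup_{f\in\cF}\left|\E\,\ell(f(x),b)-\frac1T\sum_t\ell(f(x_t),b_t)\right|\le4\Rad_T(\cF)+\sqrt{\frac{\ln(2/\delta)}{2T}} .
\end{equation}
\end{theorem}

\begin{theorem}[Learning from interpolation~{\cite[Corollary 3.3]{Anthony2000}}]\label{thm:interp}
Let $\cF\subseteq[0,1]^\cX$, let $g:\cX\to\R$ be arbitrary, and set $D=\fat_\cF(\gamma/8)$. Draw $x_1,\dots,x_T$ independently from any distribution, with
\begin{equation}
T\ge T_0=O\left(\frac1\epsilon\left(D\log^2\frac D{\gamma\epsilon}+\log\frac1\delta\right)\right).
\end{equation}
Then, with probability at least $1-\delta$, every $f\in\cF$ with $|f(x_t)-g(x_t)|<\eta$ for all $t$ satisfies $\Pr_x(|f(x)-g(x)|\ge\eta+\gamma)\le\epsilon$.
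\end{theorem}

We also need a version of the non-commutative Khintchine inequality~\cite{LustPiquard1986,Buchholz2001} in which the dimension is replaced by domination by a fixed state.

\begin{definition}[Small families]\label{def:small}
Given $T$, a family of states is \emph{$D$-small} if there is a state $\omega$ with the following property. Each $\rho$ in the family admits an operator $\tau$ with $0\le\tau\le e^D\omega$, $\tr\tau\le1$ and $\norm{\rho-\tau}_1\le1/T$.
\end{definition}

\begin{lemma}\label{lem:khintchine}
Let $X_1,\dots,X_T$ be self-adjoint contractions with $\norm{\sum_tX_t^2}\le v$, and let $\{\rho_r\}_{r\in\{\pm1\}^T}$ be $D$-small, with $D\ge1$. Then $\E_r\tr{\rho_r\sum_tr_tX_t}\le1+5\sqrt{Dv}$.
\end{lemma}
The proof is in Appendix~\ref{app:khintchine}.

\subsection{Rademacher complexity of CV circuits}\label{sec:rad}
Let $\cF(n,E)$ be the class of the functions $f_\sigma$ on $\cS(n,E)$, where $\sigma$ ranges over all $n$-mode states. This subsection proves the following estimate.

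\begin{theorem}\label{thm:rad}
There is an absolute constant $C$ such that, for all $T\ge2$,
\begin{equation}
\Rad_T(\cF(n,E))\le C\sqrt{\frac{n\,\log((E+2)T)\,\log^3T}{T}} .
\end{equation}
\end{theorem}

\subsubsection{Dilation, compression and chaining}
Fix $T\ge2$ tests $x_t=(\Phi_t,M_t)\in\cS(n,E)$. Every Gaussian channel on $n$ modes has a Gaussian unitary dilation whose environment consists of at most $2n$ modes in a pure Gaussian state~\cite{Caruso2011}. We absorb the preparation of that state into the unitary. This gives Gaussian unitaries $G_t$ on $N:=3n$ modes such that
\begin{equation}
f_\sigma(x_t)=\tr{(\sigma\otimes\proj0)\,O_t},\qquad O_t:=G_t^\dagger(M_t\otimes\1)G_t .
\end{equation}
From now on we work on $N$ modes, and we set $m:=2n$ and $R:=\sqrt{2E+1}$.

\begin{theorem}[Compression]\label{thm:compress}
Let $1/T\le\alpha\le1/2$, and let $\cK$ be a finite set of $N$-mode states. There is a channel $\Theta$, with adjoint $\Theta^*$, such that
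\begin{enumerate}
\item[(i)] $\norm{\sum_{s=1}^T(\Theta^*(O_s)-O_s)^2}\le140\,\alpha T$;
\item[(ii)] $\Theta(\cK)$ is $D$-small, with $D=O(\alpha^{-1}n\log T\,\log(2nRT))$.
\end{enumerate}
\end{theorem}

Neither bound depends on $\cK$, and their product does not depend on $\alpha$. This is what chaining requires.

\begin{proof}[Proof of Theorem~\ref{thm:rad}]
The claim is trivial for $T\le n$. Assume $T>n$, so that $\log(2nRT)=O(\log((E+2)T))$. For each $r\in\{\pm1\}^T$, choose a state $\sigma_r$ that attains $\sup_\sigma\sum_tr_tf_\sigma(x_t)$ up to an additive $1$.

Let $l_*=\lfloor\log T\rfloor$ and $\rho_r^{(l_*+1)}=\sigma_r\otimes\proj0$. For $l=l_*,\dots,1$ in this order, let $\Theta_l$ be the channel of Theorem~\ref{thm:compress} for $\alpha=2^{-l}$ and $\cK=\{\rho_r^{(l+1)}\}_r$, and put $\rho_r^{(l)}=\Theta_l(\rho_r^{(l+1)})$. The channels $\Theta_l$ do not depend on $r$. With $X_t^{(0)}=O_t$ and $X_t^{(l)}=O_t-\Theta_l^*(O_t)$ for $l\ge1$, we have the telescopic identity
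\begin{equation}
\sum_tr_tf_{\sigma_r}(x_t)=\sum_{l=0}^{l_*}\tr{\rho_r^{(l+1)}\sum_tr_tX_t^{(l)}}.
\end{equation}
The $X_t^{(l)}$ are self-adjoint contractions, and $\norm{\sum_t(X_t^{(l)})^2}\le140\cdot2^{-l}T$ for every $l$.

By the Cauchy-Schwarz inequality, the term $l=l_*$ is at most $\sqrt{T\cdot140\cdot2^{-l_*}T}\le\sqrt{280\,T}$. For $l<l_*$, the family $\{\rho_r^{(l+1)}\}_r$ is $D$-small with $D=O(2^ln\log T\log(2nRT))$. Lemma~\ref{lem:khintchine} then bounds the expectation of each of these $l_*$ terms by $O(\sqrt{nT\log T\log(2nRT)})$. Summing and dividing by $T$ gives the claim.
\end{proof}

It remains to prove Theorem~\ref{thm:compress}. Each $O_t$ is concentrated where certain quadratures are small, and we can ask approximately whether they lie below a threshold. This question nearly commutes with $O_s$ if the threshold is high. If the threshold is low, it is almost surely answered ``no'' on the range of $O_s$, by the uncertainty principle. So it disturbs $O_s$ only for thresholds in a narrow critical window. We ask many such questions at random, and we stop asking about $t$ once an answer has ruled $O_t$ out. The thresholds are distributed so that disturbing events are much rarer than the events that rule out an index, and each index is ruled out at most once. Finally, a random displacement erases the details that the accepted indices cannot resolve.

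\paragraph{Error convention.}
Let $Z=(2nRT)^{c_0}$, where $c_0$ is a large absolute constant fixed at the end. A quantity is \emph{negligible} if it is at most $(2nRT)^cZ^{-1/2}$, for an absolute constant $c$ independent of $c_0$. We write $X\approx X'$ if $\norm{X-X'}$ is negligible, and $X\lesssim X'$ if $X\le X'+\varepsilon\1$ with $\varepsilon$ negligible. All these estimates will be uniform in the indices involved. We only ever add a number of them that is polynomial in $nT$ and independent of $Z$.

\subsubsection{Threshold probes}
For $i=1,\dots,m$ write $L_{t,i}:=G_t^\dagger\xi_iG_t=a_{t,i}^T\xi+c_{t,i}$, and let $A_t$ be the matrix with rows $a_{t,i}^T$. For $z\in\R^m$ put $L_t(z):=\sum_iz_iL_{t,i}$ and $U_t(z):=e^{\ii L_t(z)}$, which equals $W(A_t^Tz)$ up to a phase. By \eqref{eq:weyl},
\begin{equation}\label{eq:ccr}
U_s(y)U_t(z)=e^{-\ii y^TA_s\Omega A_t^Tz}\,U_t(z)U_s(y).
\end{equation}
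We define $\nu_{st}:=\norm{A_s\Omega A_t^T}$. Then $\nu_{st}=\nu_{ts}$ and $\nu_{tt}=1$, while for $s\ne t$ the number $\nu_{st}$ can be arbitrarily large.

The size of the quadratures $L_t$ on the range of a bounded operator $X$ is measured by
\begin{equation}
|X|_t:=\sup_{z\ne0}\frac{\norm{(U_t(z)-\1)X}}{|z|}.
\end{equation}
This is a seminorm, possibly infinite. For contractions $X,X'$ it satisfies
\begin{equation}\label{eq:leibniz}
|XX'|_t\le|X|_t,\qquad|X'X|_t\le|X|_t+\sup_{z\ne0}\frac{\norm{[U_t(z),X']}}{|z|}.
\end{equation}
In particular, $|W(v)X|_t\le|X|_t+|A_t\Omega v|$. If $X$ is a contraction with $|X|_t\le w$ and $z$ is a unit vector, the spectral theorem and Fatou's lemma give
\begin{equation}\label{eq:resolvent}
\norm{L_t(z)X}\le w,\qquad\text{hence}\qquad X=(L_t(z)/w+\ii)^{-1}C\quad\text{with }\norm C\le2 .
\end{equation}

The energy constraint is used only in the next lemma.

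\begin{lemma}\label{lem:effects}
For all $t$ and $v$, we have $|O_t|_t\le R$ and $\norm{[O_t,W(v)]}\le2R\,|A_t\Omega v|$.
\end{lemma}
\begin{proof}
On $n$ modes, $(z^T\xi)^2\le|z|^2(2\hat n+1)$ as quadratic forms. Therefore $\norm{(W(z)-\1)M_t}\le\norm{z^T\xi\,M_t}\le R|z|$. This gives the first claim, and also $\norm{[M_t,W(z)]}\le2R|z|$.

Up to a phase, $G_tW(v)G_t^\dagger$ is a product $W(z)\otimes W(z')$ of Weyl operators of the system and the environment. It shifts the system quadratures by $-\Omega z$, while $W(v)$ shifts $(L_{t,i})_i$ by $-A_t\Omega v$. The two shifts coincide, so $|z|=|A_t\Omega v|$ and the second claim follows.
\end{proof}

\begin{lemma}[Uncertainty principle]\label{lem:uncertainty}
Let $X,X'$ be contractions with $|X|_s\le w$ and $|X'|_t\le w'$, and let $\nu_{st}>0$. Then $\norm{X^\dagger X'}\le6\sqrt{ww'/\nu_{st}}$.
\end{lemma}
\begin{proof}
Choose unit vectors $y,z$ with $y^TA_s\Omega A_t^Tz=\nu_{st}$, and put $\mu=\nu_{st}/(ww')$. By \eqref{eq:ccr} and the Stone-von Neumann theorem, the pair $(L_s(y)/w,\,L_t(z)/w')$ is unitarily equivalent to $(\hat q\otimes\1,\,\mu\hat p\otimes\1)$, where $\hat q,\hat p$ are the quadratures of one mode. By \eqref{eq:resolvent},
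\begin{equation}
\norm{X^\dagger X'}\le4\norm{(\hat q-\ii)^{-1}(\mu\hat p+\ii)^{-1}}_2=4\left(\frac1{2\pi}\cdot\pi\cdot\frac\pi\mu\right)^{1/2}\le\frac6{\sqrt\mu}.\qedhere
\end{equation}
\end{proof}

For an integer $k\ge3$, define the self-adjoint contraction
\begin{equation}
F_{t,k}:=\E_z\,U_t(z/Z^k),
\end{equation}
where $z$ is a standard Gaussian vector in $\R^m$. It is a smooth indicator of the region where the quadratures $L_{t,i}$ are below $Z^k$. The \emph{probe} $(t,k)$ is the two-outcome measurement with Kraus operators
\begin{equation}
Y_{t,k}:=\sin\left(\tfrac\pi2F_{t,k}\right)\ \ (\text{``yes''}),\qquad\bar Y_{t,k}:=\cos\left(\tfrac\pi2F_{t,k}\right)\ \ (\text{``no''}).
\end{equation}
Its action on observables is $\Psi_{t,k}(X):=Y_{t,k}XY_{t,k}+\bar Y_{t,k}X\bar Y_{t,k}$.

We call $(t,k)$ \emph{critical for $s$} if $Z^{k-1}<\nu_{st}\le Z^{k+1}$. We call an operator $X$ \emph{$s$-confined} if $0\le X\le\1$ and $|X|_s\le6Z$. The $s$-confined operators form a convex set, which contains $O_s$.

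\begin{lemma}\label{lem:probes}
For all $s,t,u$ and all $k,k'\ge3$, the following statements hold.
\begin{enumerate}
\item[(a)] $|F_{t,k}|_t\le2Z^k$.
\item[(b)] If $\nu_{ut}\le Z^{k+2}$, then $[Y_{t,k'},Y_{u,k}]\approx0$ and $[\bar Y_{t,k'},Y_{u,k}]\approx0$.
\item[(c)] If $(t,k)$ is critical for $s$, then $\Psi_{t,k}(O_s)$ is $s$-confined. Otherwise $\Psi_{t,k}(O_s)\approx O_s$.
\item[(d)] If $X$ is $s$-confined, then $X\lesssim Y_{s,k}^2$. If moreover $\nu_{us}>Z^{k+2}$, then $XY_{u,k}\approx0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the indices of $F$, $Y$ and $\bar Y$ when they agree. Duhamel's formula for $e^{\pm\ii\pi F/2}$, and scalar inequalities on $[-1,1]$, give for every bounded $X$
\begin{gather}
\norm{[X,Y]},\ \norm{[X,\bar Y]}\le2\norm{[X,F]},\label{eq:duhamel}\\
\norm{YX},\ \norm{(\1-\bar Y)X}\le2\norm{FX},\qquad\norm{(\1-Y)X}\le2\norm{(\1-F)X}.\label{eq:scalar}
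\end{gather}
Averaging \eqref{eq:ccr} and Lemma~\ref{lem:effects} over Gaussian vectors, we get
\begin{equation}\label{eq:comm}
\norm{[U_s(y),F_{t,k}]}\le\frac{\nu_{st}|y|}{Z^k},\qquad
\norm{[F_{s,k'},F_{t,k}]}\le\frac{\sqrt m\,\nu_{st}}{Z^{k+k'}},\qquad
\norm{[O_s,F_{t,k}]}\le\frac{2R\sqrt m\,\nu_{st}}{Z^k}.
\end{equation}

(a) We have $U_t(y)F_{t,k}=\E_z\,e^{-\ii y^T\Omega z/(2Z^k)}\,U_t\big((z+Z^ky)/Z^k\big)$. Removing the phase costs at most $|y|/(2Z^k)$. The densities of $z$ and $z+Z^ky$ are at $L^1$ distance at most $Z^k|y|$, and the claim follows.

(b) By \eqref{eq:duhamel} and \eqref{eq:comm}, both commutators have norm at most $4\sqrt m\,Z^{2-k'}\le4\sqrt m/Z$.

(c) If $(t,k)$ is critical, \eqref{eq:leibniz}, \eqref{eq:duhamel} and \eqref{eq:comm} give $|\Psi_{t,k}(O_s)|_s\le2(R+2Z)\le6Z$. If $\nu_{st}\le Z^{k-1}$, then $O_s$ commutes with both Kraus operators up to a negligible error, and we use $Y^2+\bar Y^2=\1$. If $\nu_{st}>Z^{k+1}$, then (a) and Lemma~\ref{lem:uncertainty} give $\norm{F_{t,k}O_s}\le6\sqrt{2R/Z}$. In this case $YO_s\approx0$ and $\bar YO_s\approx O_s$, by \eqref{eq:scalar}.

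(d) We have $\norm{(\1-F_{s,k})X}\le\sqrt m\,|X|_s/Z^k\le6\sqrt m/Z^2$. By \eqref{eq:scalar}, $X\approx Y_{s,k}XY_{s,k}\le Y_{s,k}^2$. If $\nu_{us}>Z^{k+2}$, then (a) and Lemma~\ref{lem:uncertainty} give $\norm{F_{u,k}X}\le6\sqrt{12/Z}$, and \eqref{eq:scalar} concludes the proof.
\end{proof}

\subsubsection{The compression channel}
Set $J:=T^2$ and $H:=5+\lceil3\alpha^{-1}\ln T\rceil$. Both are bounded by a polynomial in $T$. Let $(p_k)$ be the distribution on $\{3,\dots,H\}$ defined by
\begin{equation}
\Pr(k\le l)=(1-\alpha)^{H-l},\qquad3\le l\le H .
\end{equation}
It is chosen so that we can compare the two probabilities
\begin{equation}
\beta_{st}:=\Pr\left(Z^{k-1}<\nu_{st}\le Z^{k+1}\right),\qquad\kappa_{st}:=\Pr\left(\nu_{st}>Z^{k+2}\right).
\end{equation}

\begin{lemma}\label{lem:levels}
For all $s,t$, we have $\beta_{st}\le16\,\alpha\,\kappa_{st}+T^{-3}$.
\end{lemma}
\begin{proof}
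We may assume $\nu_{st}>0$. Let $l$ be the integer with $Z^{l-1}<\nu_{st}\le Z^l$. Then $\beta_{st}=\Pr(k\in\{l-1,l\})$ and $\kappa_{st}=\Pr(k\le l-3)$. If $l\le5$, then $\beta_{st}\le(1-\alpha)^{H-5}\le T^{-3}$. If $l\ge H+2$, then $\beta_{st}=0$. In the remaining cases,
\begin{equation}
\beta_{st}\le(1-\alpha)^{H-l}\left(1-(1-\alpha)^2\right)\le2\alpha(1-\alpha)^{-3}\kappa_{st}\le16\,\alpha\,\kappa_{st}.\qedhere
\end{equation}
\end{proof}

\paragraph{Probing stage.}
At the start, all indices $1,\dots,T$ are \emph{alive}. One step proceeds as follows.
\begin{enumerate}
\item Draw $t$ uniformly from $\{1,\dots,T\}$, and draw $k$ from $(p_k)$.
\item If $t$ is not alive, do nothing. Otherwise perform the probe $(t,k)$.
\item If the answer is ``yes'', permanently discard every index $t'$ with $\nu_{tt'}>Z^{k+2}$.
\end{enumerate}
A \emph{history} $h$ of length $|h|=j$ lists the draws and the results (yes, no or skipped) of $j$ steps. Let $K_h$ be its Kraus operator, including the factors $\sqrt{p_k/T}$, so that $\sum_{|h|=j}K_h^\dagger K_h=\1$. Let $\chi_t(h)\in\{0,1\}$ indicate that $t$ is alive after $h$. Let $S(h)$ be the set of indices that have answered ``yes'' at least once. For a family $X=(X_h)$ of operators we write
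\begin{equation}
\ave X_j:=\sum_{|h|=j}K_h^\dagger X_hK_h .
\end{equation}
This map is unital and completely positive. In particular, $\ave X_j^\dagger\ave X_j\le\ave{X^\dagger X}_j$.

The discarding rule ensures that later probes do not spoil a positive answer.

\begin{lemma}[Persistence]\label{lem:persist}
Let $j\le J$.
\begin{enumerate}
\item[(a)] Let $(X_h)_{|h|=j}$ be contractions. Suppose that each $h$ with $X_h\ne0$ contains an entry $(u,k,\text{yes})$ with $X_hY_{u,k}\approx0$. Then $\norm{\ave{X^\dagger X}_j}^{1/2}$ is negligible, and so $\ave X_j\approx0$.
\item[(b)] If all $X_h$ are $s$-confined and $w_h\in[0,1]$, then $\ave{wX}_j\lesssim\ave{w\,\chi_s\,Y_{s,k}^2}_j$ for every $k\ge3$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix a position $i\le j$ and a pair $(u,k)$. For $i\le l\le j$, let $V_l=\sum_h\ket h\otimes K_h$, where the sum runs over the histories of length $l$ whose $i$-th entry is $(u,k,\text{yes})$. Then $V_i=(\1\otimes Y_{u,k})C$ for a contraction $C$.

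We have $V_{l+1}=I_lV_l$, where $I_l$ is the isometry that performs one step, controlled on the history. In these histories, every probe $(t,k')$ after position $i$ has $\nu_{ut}\le Z^{k+2}$. The operator $I_l(\1\otimes Y_{u,k})-(\1\otimes Y_{u,k})I_l$ is a direct sum over histories. Each block is a column of commutators from Lemma~\ref{lem:probes}(b), with coefficients whose squares sum to at most $2$. Its norm is therefore negligible. After at most $J$ iterations we obtain $V_j\approx(\1\otimes Y_{u,k})C'$ for a contraction $C'$.

Now assign to each $h$ with $X_h\ne0$ one triple $(i,u,k)$ as in the hypothesis. By the previous paragraph, $\sum_h\ket h\otimes X_hK_h$ has negligible norm when the sum is restricted to the histories with a given triple. There are at most $JTH$ triples, and the norm of the full sum is $\norm{\ave{X^\dagger X}_j}^{1/2}$.

(b) If $\chi_s(h)=0$, then $h$ contains an entry $(u,k',\text{yes})$ with $\nu_{us}>Z^{k'+2}$. Thus $\ave{w(1-\chi_s)X}_j\approx0$, by (a) and the second part of Lemma~\ref{lem:probes}(d). On the other histories we use the first part of Lemma~\ref{lem:probes}(d).
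\end{proof}

\paragraph{Displacement stage.}
Given $h$, consider the vectors $a_{u,i}$ with $u\in S(h)$ and $1\le i\le m$. Among them choose a basis $e_1,\dots,e_q$ of their span that has maximal $q$-dimensional volume, with $q=0$ if $S(h)$ is empty. By Cramer's rule, each of these vectors $a_{u,i}$ is a combination of $e_1,\dots,e_q$ with coefficients in $[-1,1]$. Let $B=B(h)$ be the list of the chosen pairs $(u,i)$, and let $\Lambda_1,\dots,\Lambda_q$ be the corresponding operators $L_{u,i}$. The number of possible lists is at most $(mT+1)^{2N}\le Z^{2N}$.

Let $\zeta>0$ be a small parameter. It is the only part of the construction that will depend on $\cK$. Complete $e_1,\dots,e_q$ to a basis $e_1,\dots,e_{2N}$ of $\R^{2N}$ with coordinate vectors multiplied by $\zeta$, following a rule that depends only on $B$. For $l>q$ put $\Lambda_l=e_l^T\xi$.

Finally, let $y$ be uniform in $[-1/Z,1/Z]^{2N}$, and define $v_B(y)$ by the equations $e_l^T\Omega\,v_B(y)=y_l$. With $W_{h,y}:=W(v_{B(h)}(y))$, the channel of Theorem~\ref{thm:compress} is
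\begin{equation}\label{eq:theta}
\Theta(\rho):=\frac1J\sum_{j=0}^{J-1}\sum_{|h|=j}\E_y\,W_{h,y}K_h\,\rho\,K_h^\dagger W_{h,y}^\dagger .
\end{equation}
It probes for a uniformly random number of steps and then displaces. By the choice of the basis,
\begin{equation}\label{eq:smallshift}
|A_s\Omega\,v_{B(h)}(y)|\le2N\sqrt m/Z\qquad\text{for all }s\in S(h)\text{ and all }y.
\end{equation}

\subsubsection{Bounding the disturbance}
\begin{proof}[Proof of Theorem~\ref{thm:compress}(i)]
The argument holds for every $\zeta>0$. Let $\cN_h(X):=\E_yW_{h,y}^\dagger XW_{h,y}$, and define
\begin{equation}
\Delta'_{s,j}:=\ave{O_s}_j-O_s,\qquad\Delta''_{s,j}:=\ave{\cN_h(O_s)-O_s}_j .
\end{equation}
Then $\Theta^*(O_s)-O_s$ is the average over $j$ of $\Delta'_{s,j}+\Delta''_{s,j}$. Since the square is operator convex,
\begin{equation}\label{eq:split}
\sum_s(\Theta^*(O_s)-O_s)^2\le\frac2J\sum_{j<J}\sum_s\left((\Delta'_{s,j})^2+(\Delta''_{s,j})^2\right).
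\end{equation}

\emph{Step 1: only critical probes matter.} Fix $s$. Let $c(h)\in\{0,1\}$ indicate that some probe performed in $h$ was critical for $s$. Let $\pi(h)=\frac1T\sum_t\chi_t(h)\beta_{st}$ be the probability that the next step performs such a probe. Every other step preserves $O_s$ up to a negligible error, by Lemma~\ref{lem:probes}(c). Hence
\begin{align}
\ave{(1-c)O_s}_{i+1}&\approx\ave{(1-c)O_s}_i-\ave{(1-c)\pi O_s}_i,\label{eq:rec1}\\
\ave{c\,O_s}_{i+1}&\lesssim\ave{c\,O_s}_i+\sum_{(t,k)\text{ critical}}\frac{p_k}T\ave{\chi_t\Psi_{t,k}(O_s)}_i .\label{eq:rec2}
\end{align}
Summing \eqref{eq:rec1} over $i<j$ gives $\Delta'_{s,j}\approx P-P'$, where
\begin{equation}
P:=\ave{c\,O_s}_j,\qquad P':=\sum_{i<j}\ave{(1-c)\pi O_s}_i .
\end{equation}
Both are positive contractions; for $P'$ this follows from $\sum_{i<j}\ave{(1-c)\pi}_i=\ave c_j\le\1$. Therefore $(P-P')^2\le2(P^2+P'^2)\le2(P+P')$.

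By Lemma~\ref{lem:probes}(c) and convexity, there are $s$-confined operators $X_{st}$ such that
\begin{equation}
\sum_{k:\,(t,k)\text{ critical for }s}p_k\left(O_s+\Psi_{t,k}(O_s)\right)=2\beta_{st}X_{st}.
\end{equation}
We bound $P$ by summing \eqref{eq:rec2}, and $P'$ by dropping the factor $1-c$. This yields, for every $j<J$,
\begin{equation}\label{eq:xi}
(\Delta'_{s,j})^2\lesssim2\,\Xi_s,\qquad\Xi_s:=\frac2T\sum_{i<J}\sum_t\beta_{st}\ave{\chi_tX_{st}}_i .
\end{equation}

\emph{Step 2: each index is discarded at most once.} An alive index $t$ is discarded exactly when a probe $(s,k)$, with $s$ alive and $\nu_{st}>Z^{k+2}$, answers ``yes''. In operator form,
\begin{equation}
\ave{\chi_t}_i-\ave{\chi_t}_{i+1}=\frac1T\sum_s\ \sum_{k:\,\nu_{st}>Z^{k+2}}p_k\ave{\chi_t\chi_sY_{s,k}^2}_i .
\end{equation}
Applying Lemma~\ref{lem:persist}(b) with $w=\chi_t$ to each term, we find
\begin{equation}
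\frac1T\sum_s\kappa_{st}\ave{\chi_tX_{st}}_i\lesssim\ave{\chi_t}_i-\ave{\chi_t}_{i+1}.
\end{equation}
For each $t$, the sum of the right-hand side over $i$ is at most $\1$. Lemma~\ref{lem:levels} now gives
\begin{equation}
\sum_s\Xi_s\lesssim\left(32\,\alpha T+\frac2T\cdot JT^2\cdot T^{-3}\right)\1=(32\,\alpha T+2)\1 .
\end{equation}
Together with \eqref{eq:xi}, this shows that
\begin{equation}\label{eq:first}
\sum_s(\Delta'_{s,j})^2\lesssim(64\,\alpha T+4)\1\qquad\text{for every }j<J.
\end{equation}

\emph{Step 3: the displacement.} Put $X_{s,h}:=(\cN_h(O_s)-O_s)^2$, so that $0\le X_{s,h}\le\1$ and $(\Delta''_{s,j})^2\le\ave{X_{s,h}}_j$. If $s\in S(h)$, then $X_{s,h}\approx0$ by \eqref{eq:smallshift} and Lemma~\ref{lem:effects}. We claim that, for any $s$, the operator $X_{s,h}$ is at negligible distance from an $s$-confined one. Write $v(y)=v_{B(h)}(y)$.

If $|A_s\Omega v(y)|\le Z$ for all $y$, then \eqref{eq:leibniz} gives $|X_{s,h}|_s\le|\cN_h(O_s)-O_s|_s\le2R+Z$, and the claim holds.

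Otherwise there is an $i$ such that the linear function $g(y)=a_{s,i}^T\Omega v(y)=\sum_lg_ly_l$ exceeds $Z/\sqrt m$ in modulus somewhere on the cube. One of its $2N$ independent terms is then uniform on an interval of length at least $Z/(N\sqrt m)$. So $g(y)$ has a density bounded by $N\sqrt m/Z$. By \eqref{eq:resolvent} we have $O_s^2\le4(1+L_{s,i}^2/R^2)^{-1}$, and hence
\begin{equation}
\cN_h(O_s)^2\le\cN_h(O_s^2)\le4\,\E_y\left(1+\frac{(L_{s,i}-g(y))^2}{R^2}\right)^{-1}\le\frac{4\pi RN\sqrt m}Z\,\1 .
\end{equation}
In this case $X_{s,h}\approx O_s^2$, which is $s$-confined. The claim is proved.

We apply Lemma~\ref{lem:persist}(b), with $w$ the indicator of $s\notin S(h)$, and average over $k$:
\begin{equation}
\sum_s(\Delta''_{s,j})^2\lesssim\sum_{s,k}p_k\ave{1_{s\notin S}\,\chi_sY_{s,k}^2}_j=T\left(\ave{|S|}_{j+1}-\ave{|S|}_j\right).
\end{equation}
The equality holds because $|S|$ grows, by one, exactly when an alive index outside $S$ answers ``yes''. Since $|S|\le T$ and $J=T^2$, we get
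\begin{equation}\label{eq:second}
\frac1J\sum_{j<J}\sum_s(\Delta''_{s,j})^2\lesssim\1 .
\end{equation}

Insert \eqref{eq:first} and \eqref{eq:second} in \eqref{eq:split}. For large $c_0$ the total negligible error is at most $1$. Since $\alpha T\ge1$, the result is at most $128\,\alpha T+11\le140\,\alpha T$.
\end{proof}

\subsubsection{Bounding the size of the output}
\begin{proof}[Proof of Theorem~\ref{thm:compress}(ii)]
Let $\lambda:=Z^{H+1}$ and $\phi(x):=e^{-x^2/(2\lambda^2)}$. For each list $B$ define the contraction
\begin{equation}
P_B:=\phi(\Lambda_1)\phi(\Lambda_2)\cdots\phi(\Lambda_{2N}).
\end{equation}
Given $\rho\in\cK$, let $\tau$ be obtained from \eqref{eq:theta} by replacing $W_{h,y}$ with $P_{B(h)}W_{h,y}$. Then $\tau\ge0$ and $\tr\tau\le1$.

\emph{Step 1: $\tau$ is close to $\Theta(\rho)$.} For a contraction $P$ and a Hilbert-Schmidt operator $C$, we have $\norm{CC^\dagger-PCC^\dagger P^\dagger}_1\le2\norm{(\1-P)C}_2\norm C_2$. Moreover, $\1-P_B=\sum_l\phi(\Lambda_1)\cdots\phi(\Lambda_{l-1})(\1-\phi(\Lambda_l))$. With the Cauchy-Schwarz and triangle inequalities, these facts give
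\begin{equation}\label{eq:gentle}
\norm{\Theta(\rho)-\tau}_1\le2\sup_{j,y}\sum_{l=1}^{2N}\Bigg(\sum_{|h|=j}\norm{(\1-\phi(\Lambda_l))W_{h,y}K_h\rho^{1/2}}_2^2\Bigg)^{1/2},
\end{equation}
where $\Lambda_l$ depends on $h$. Fix $j$, $y$ and $l$, and split the histories according to whether $l\le q$.

If $l\le q$, then $\Lambda_l=L_{u,i}$ and $h$ contains an entry $(u,k,\text{yes})$. Lemma~\ref{lem:probes}(a) and \eqref{eq:smallshift} give $|W_{h,y}F_{u,k}|_u\le3Z^H$. Since $0\le1-\phi(x)\le|x|/\lambda$, Eq.~\eqref{eq:resolvent} yields
\begin{equation}
\norm{(\1-\phi(\Lambda_l))W_{h,y}F_{u,k}}\le3/Z .
\end{equation}
By \eqref{eq:scalar}, the same holds up to a factor $2$ with $Y_{u,k}$ in place of $F_{u,k}$. Lemma~\ref{lem:persist}(a) shows that these histories give a negligible contribution to \eqref{eq:gentle}.

If $l>q$, then $\Lambda_l=\zeta\xi_i$ for some $i$, and $W_{h,y}^\dagger\phi(\Lambda_l)W_{h,y}=\phi(\zeta\xi_i-y_l)$ is within $1/Z$ of $\phi(\zeta\xi_i)$ in norm. The latter tends strongly to $\1$ as $\zeta\to0$. The operators $K_h\rho^{1/2}$, with $\rho\in\cK$, are finitely many and do not depend on $\zeta$. So a single small $\zeta$ makes this contribution negligible too.

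For large $c_0$ we conclude that $\norm{\Theta(\rho)-\tau}_1\le1/T$ for all $\rho\in\cK$.

\emph{Step 2: $\tau$ is dominated by a fixed state.} Let $\rho_B$ be the sum of $K_h\rho K_h^\dagger/J$ over the histories in \eqref{eq:theta} with $B(h)=B$, so that $\tr{\rho_B}\le1$. Let $V_B:=|\det(e_1,\dots,e_{2N})|$. The vector $v_B(y)$ has density at most $V_B(Z/2)^{2N}$. The first identity in \eqref{eq:plancherel} therefore gives
\begin{equation}
\E_y\,W(v_B(y))\rho_BW(v_B(y))^\dagger\le(2\pi)^NV_B(Z/2)^{2N}\,\1 .
\end{equation}
Next, $\phi(\Lambda_l)=\E\,e^{\ii z_l\Lambda_l/\lambda}$ for independent standard Gaussians $z_l$. By \eqref{eq:weyl}, $P_B=\int dv\,g(v)W(v)$, where $|g|$ is the density of $\sum_lz_le_l/\lambda$. The second identity in \eqref{eq:plancherel} gives
\begin{equation}
\tr{P_BP_B^\dagger}=(2\pi)^N\frac{\lambda^{2N}}{(4\pi)^NV_B}=\frac{(\lambda^2/2)^N}{V_B}.
\end{equation}
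The determinant $V_B$, which carries all the dependence on $\zeta$ and on the squeezing, cancels in the product of these two quantities. With the states $\omega_B:=P_BP_B^\dagger/\tr{P_BP_B^\dagger}$, we obtain
\begin{equation}
\tau\le\left(\frac\pi4Z^2\lambda^2\right)^N\sum_B\omega_B\le Z^{2N(H+3)}\,\omega ,
\end{equation}
where $\omega$ is the uniform mixture of the $\omega_B$. Hence $\Theta(\cK)$ is $D$-small with $D=2N(H+3)\ln Z=O(\alpha^{-1}n\log T\log(2nRT))$.
\end{proof}

\subsection{SC bounds for CV state learning}\label{sec:sc}
We now combine Theorem~\ref{thm:rad} with the tools of Sec.~\ref{sec:tools}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cF=\{f_\sigma:\sigma\in\cC\}$, viewed as functions on $\cS$. Theorem~\ref{thm:rad} gives
\begin{equation}\label{eq:radd}
\Rad_T(\cF)=O\left(\sqrt{d/T}\,\log^2T\right).
\end{equation}
Thus, for $u\le\frac12$, we have $\Rad_T(\cF)<u$ as soon as $T$ exceeds a constant times $du^{-2}\log^4(d/u)$.

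With $T$ as in \eqref{eq:mainpred}, apply Theorem~\ref{thm:uc} to the loss $|f-b|$. With probability at least $1-\delta$, the empirical and expected losses differ by at most $\epsilon/3$ for all $\sigma\in\cC$. Any state that minimizes the empirical loss up to $\epsilon/3$ then solves the prediction task. The same argument applies to the loss $(f-b)^2$. Its expectation differs from $\E_x(f_\sigma(x)-f_\rho(x))^2$ by a term independent of $\sigma$, which proves the statement on least squares.

For state learning, \eqref{eq:fatrad} and \eqref{eq:radd} give
\begin{equation}\label{eq:fat}
\fat_\cF(\gamma)=O\left(\frac d{\gamma^2}\log^4\frac d\gamma\right).
\end{equation}
Regard each $f_\sigma$ as a function of $(x,b)$ that ignores $b$; this does not change the fat-shattering dimension. Apply Theorem~\ref{thm:interp} with target $g(x,b)=b$, margin $\gamma/2$ and error $\gamma\epsilon/2$. With $T$ as in \eqref{eq:mainlearn} and probability at least $1-\delta$, every $\sigma$ that fits the sample within $\eta$ has $\E_x\,\theta(x)\le\gamma\epsilon/2$, where
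\begin{equation}
\theta(x):=\Pr\big(|f_\sigma(x)-b|\ge\eta+\gamma/2\ \big|\ x\big).
\end{equation}
By Markov's inequality, $\theta(x)<\gamma/2$ with probability at least $1-\epsilon$. For such $x$,
\begin{equation}
|f_\sigma(x)-f_\rho(x)|\le\E_b|f_\sigma(x)-b|\le\eta+\gamma/2+\theta(x)<\eta+\gamma .\qedhere
\end{equation}
\end{proof}

The lower bounds follow by exhibiting a shattered set of tests and running the classical arguments of Refs.~\cite{Ehrenfeucht1989,Anthony1999} on it.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that $E\ge1$, and let $w=\lfloor\log(E+1)\rfloor$. For a mode $i$ and a position $l\le w$, consider the following test. The channel resets all other modes to the vacuum. The measurement projects them on the vacuum, and projects mode $i$ on the photon numbers below $2^w$ whose $l$-th binary digit is zero. These $d_0=nw$ tests belong to $\cS(n,E)$, and to $\cS_{\rm gp}$ if we take $E=K$. The vacuum passes all of them, and Fock states realize every pattern in $\{0,1\}^{d_0}$. Mixtures of Fock states thus realize every vector of probabilities.

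If $E<1$, and in particular for $\cS_{\rm g}$, we use instead the $d_0=n$ tests that check whether mode $i$ is empty. A product of coherent states with amplitudes $z_i$ passes them with probabilities $e^{-|z_i|^2}$. Gaussian states thus realize every vector in $(0,1]^n$. In all cases $d_0\ge d/3$. Call the tests $x_1,\dots,x_{d_0}$.

\emph{State learning.} Let $\rho$ be the vacuum and $\eta=\frac14$. Let $Q$ give mass $4\epsilon/d_0$ to each $x_i$, and the remaining mass to the test that resets all modes and always accepts. If $T\le d_0/(16\epsilon)$, Markov's inequality shows that, with probability at least $\frac12$, more than half of the $x_i$ are missing from the sample. Take a hypothesis that passes the observed tests with certainty and the missing ones with probability at most $\frac14$. It fits the sample exactly. Yet it errs by at least $\frac34\ge\eta+\gamma$ on a set of mass larger than $2\epsilon$.

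\emph{Prediction.} Let $Q$ be uniform on the $x_i$, and put $\beta=4\epsilon\le\frac14$. For a uniformly random $y\in\{0,1\}^{d_0}$, let $\rho_y$ pass $x_i$ with probability $\frac12+\beta(2y_i-1)$. The excess error of a hypothesis is
\begin{equation}
{\rm err}(\sigma)-\inf_\cC{\rm err}=\frac{2\beta}{d_0}\sum_i|f_\sigma(x_i)-y_i|\le2\beta .
\end{equation}
If $y$ and $y'$ differ in one bit, the relative entropy between the two distributions of the sample is at most $16\beta^2T/d_0$ nats. For $T\le d_0/(32\beta^2)$, Pinsker's inequality bounds their total variation distance by $\frac12$. Every learner then has $\E|f_\sigma(x_i)-y_i|\ge\frac14$ for each $i$, and so an expected excess error of at least $\beta/2$. It follows that, for some $y$, the excess error is larger than $\beta/4=\epsilon$ with probability at least $\frac18$.
\end{proof}

\section{Discussion of learnability for GG circuits}\label{sec:gg}

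\subsection{Non-Gaussian ancillas and feed-forward}
Non-Gaussian channels are usually implemented with an ancilla~\cite{Bourassa2021,Rosati2024}. Fix an arbitrary state $\tau_A$ of $a$ ancillary modes, and consider tests of the following form. A Gaussian channel couples the input to the ancilla. The ancilla is measured with operators $M^{(1)},\dots,M^{(g)}$ of energy at most $E$, completed by $M^{(0)}=\1-\sum_{i\ge1}M^{(i)}$. On outcome $i$, a Gaussian channel $\Phi^{(i)}$ acts on the system. Finally, an operator $M$ of energy at most $E$ is measured. Everything except $\tau_A$ and $g$ may vary from test to test. For $g=0$ the ancilla is simply discarded.

\begin{corollary}\label{cor:ancilla}
Theorem~\ref{thm:main} holds for these tests with $d=(2g+1)^2(n+a)\log(2E+2)$.
\end{corollary}
\begin{proof}
Expand $M^{(0)}$. The acceptance probability becomes a sum of $2g+1$ terms with fixed signs. Each term is the acceptance probability, on the state $\sigma\otimes\tau_A$, of a test in $\cS(n+a,2E)$. Its measurement operator is either $M\otimes M^{(i)}$ with $i\ge1$, or $M\otimes\proj0$ preceded by a reset of the ancilla. The Rademacher complexity is therefore at most $(2g+1)\Rad_T(\cF(n+a,2E))$. This gives \eqref{eq:radd} with the stated $d$, and the proof of Theorem~\ref{thm:main} uses nothing else.
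\end{proof}

\subsection{Comparison with the GG constraints}
In Ref.~\cite{Rosati2024}, the constant $B$ depends on how states and tests are expanded in complex Gaussians. The estimates given there are polynomial in the lattice size and the inverse damping for GKP states, and exponential in the photon number for Fock states. Theorem~\ref{thm:main} and Corollary~\ref{cor:ancilla} show that the non-Gaussianity of these states has no cost when they appear as hypotheses or as fixed ancillas. When they are used as detectors, they enter through the logarithm of their mean photon number. For example, projecting every mode on a cat state of amplitude $z$ gives $d=O(n\log(n|z|^2+n+2))$.

Our results thus cover the concrete families of GG tests singled out in that work: Gaussian circuits, Gaussian interactions with a fixed GG ancilla, and projections on a finite-energy GG state after a Gaussian unitary. We make no claim about tests that satisfy its formal constraints but have neither the form \eqref{eq:class} nor that of Corollary~\ref{cor:ancilla}.

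\section{Conclusions}\label{sec:conclusions}
We have shown that Aaronson's linear scaling extends, up to logarithmic factors, to all CV states tested by Gaussian channels and finite-energy detectors. The SC is governed by $n\log(E+2)$, which depends only on the size of the processor and on its detectors. The energy and non-Gaussianity of the state play no role, and neither do the depth and squeezing of the circuit.

Several questions remain. Our bounds count samples and do not provide an efficient algorithm for fitting the hypothesis. We do not know how many of the logarithms in Theorem~\ref{thm:rad} are necessary, and we have not optimized the dependence on $\gamma$ in \eqref{eq:mainlearn} or on $g$ in Corollary~\ref{cor:ancilla}. General click patterns of on-off detectors have infinite energy and are not covered. Finally, we have treated only state learning, and it would be interesting to know whether the quadratic bounds of Ref.~\cite{Rosati2024} for Gaussian channel learning can be improved as well.

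\appendix
\section{A Khintchine inequality for dominated states}\label{app:khintchine}
We prove Lemma~\ref{lem:khintchine} by the moment method. The estimate on pairings is the operator-norm form of an argument of Buchholz~\cite{Buchholz2001}.

\begin{proof}[Proof of Lemma~\ref{lem:khintchine}]
Let $\omega$ and $\tau_r$ be as in Definition~\ref{def:small}. Since $\norm{\sum_tr_tX_t}\le T$, replacing $\rho_r$ with $\tau_r$ changes the expectation by at most $1$.

Let $g_1,\dots,g_T$ be independent standard Gaussians with signs $r_1,\dots,r_T$, and put $X=\sum_tg_tX_t$. Since $\E[g_t|r]=\sqrt{2/\pi}\,r_t$, H\"older's inequality gives, for every integer $p\ge1$,
\begin{equation}\label{eq:holder}
\sqrt{\frac2\pi}\ \E\,\tr{\tau_r\sum_tr_tX_t}=\E\,\tr{\tau_rX}\le\left(\E\,\tr{\tau_rX^{2p}}\right)^{\frac1{2p}}\le\left(e^D\,\tr{\omega\,\E X^{2p}}\right)^{\frac1{2p}}.
\end{equation}

By Wick's formula, $\E X^{2p}$ is a sum over the $(2p-1)!!\le(2p)^p$ pairings of $\{1,\dots,2p\}$. A pairing contributes the sum of $X_{t_1}\cdots X_{t_{2p}}$ over the indices that agree on each pair. To bound this sum, assign a register $\mathbb C^T$ to each pair and read the product from right to left. At the first position of a pair, apply the column operator $\sum_tX_t\otimes\ket t$, which creates its register. At the second position apply the adjoint, which removes it. The sum is thereby written as a product of $2p$ operators of norm at most $\sqrt v$. Hence $\norm{\E X^{2p}}\le(2pv)^p$.

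Choosing $p=\lceil D\rceil\le2D$ in \eqref{eq:holder}, we obtain
\begin{equation}
\E\,\tr{\tau_r\sum_tr_tX_t}\le\sqrt{\frac{\pi e}2}\,\sqrt{4Dv}\le5\sqrt{Dv}.\qedhere
\end{equation}
\end{proof}

\end{document}
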